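\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\la{\langle}
\def\ra{\rangle}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\title{Discrete choice prox-functions via binary choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-5ex}

\begin{abstract}
M\"uller, Nesterov and Shikhman proved that the conjugate of the surplus function of an additive random utility model is a prox-function on the simplex, provided the differences of the shocks have modes. We give a short proof straight from the definition of the conjugate. Splitting the alternatives into two groups reduces strong convexity to the area of a triangle. The argument uses no derivatives, no matrix norms and no duality theorem. For generalized extreme value models the same reduction leaves one scalar second derivative to estimate. All convexity parameters of the original paper are recovered or improved. For generalized nested logit models we obtain the smallest nest parameter.
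\end{abstract}

\section{Introduction}
\label{sec:intro}

Mirror descent \cite{ny} and dual averaging \cite{nesterov} turn subgradients into feasible points by means of a prox-function. We begin with the three requirements on such a function.

\begin{definition}[Prox-function]
A function $d:\R^n\to\R\cup\{\infty\}$ is a prox-function on a closed convex set $Q$, with convexity parameter $\beta>0$ for a norm $\|\cdot\|$, if it has the following properties.
\begin{itemize}
\item[(1)] Continuity: the restriction of $d$ to $Q$ is finite and continuous.
\item[(2)] $\beta$-strong convexity: whenever $p,q\in Q$ and $0<\alpha<1$,
\[
 \alpha d(p)+(1-\alpha)d(q)\geq d(\alpha p+(1-\alpha)q)+\frac{\beta}{2}\alpha(1-\alpha)\|p-q\|^2 .
\]
\item[(3)] Simplicity: for each $u\in\R^n$, the function $\la p,u\ra-d(p)$ has exactly one maximizer $p\in Q$, and this maximizer is available explicitly.
\end{itemize}
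\end{definition}

Here $Q$ is always the probability simplex $\Delta\subset\R^n$, and the norm is always $\|\cdot\|_1$. The classical example is the negative entropy, for which the maximizers in (3) are the logit choice probabilities.

The main result of M\"uller, Nesterov and Shikhman \cite{mns} extends this example to additive random utility models. It says that the conjugate $E^*$ of the surplus function $E$ is a prox-function on $\Delta$, and that the maximizers in (3) are the choice probabilities of the model. The general hypothesis is that the density of each difference $\epsilon^{(j)}-\epsilon^{(i)}$ of utility shocks has a finite maximal value $b_{ij}$. Separate parameters are given for IID shocks, for generalized extreme value models (GEV), and for generalized nested logit models (GNL).

The substantial part is strong convexity. Two routes to it are available.
\begin{itemize}
\item[(a)] In \cite{mns} the Hessian of $E$ is written in terms of integrals of the joint density, and its $(\infty,1)$-norm is bounded by twice its trace. Two integrations give the strong smoothness of $E$, and a duality theorem transfers it to $E^*$. For Gaussian shocks the trace estimate appears earlier in \cite{alst}.
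\item[(b)] Brandt, S{\o}rensen and Fosgerau \cite[Proposition 1]{bsf} recently dispensed with the Hessian. They show that the choice probabilities are Lipschitz continuous by bounding the probability that the choice changes. To reach $E^*$ from there, one still has to identify these probabilities with $\nabla E$ and to dualize the Lipschitz property, cf.\ \cite[Theorem 1]{bsf}. Their statements concern the Euclidean norm and do not specify constants.
\end{itemize}

Both routes control $\nabla E$ in all directions. The proof below does not pass through $\nabla E$. To compare two points $p,q\in\Delta$, it shifts the utilities of the alternatives with $p^{(i)}>q^{(i)}$ by a common amount. Along such a shift the model is a choice between two groups, and the convexity gap of the maximal utility is a tent function of a single random variable.

We prove continuity (Section \ref{ssec:co}), strong convexity (Section \ref{ssec:sc}), and simplicity (Section \ref{ssec:sim}) without using any result of \cite{mns}. The borrowed ideas are credited in Remark \ref{rem:lit}. Section \ref{sec:ea} records the effect on the economic application in \cite{mns}. In the notation of Section \ref{ssec:sc}, the values of $1/\beta$ compare as follows; in no row is ours larger.
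\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
 \mbox{Result in \cite{mns}} & 1/\beta \mbox{ there} & 1/\beta \mbox{ here}\\ \hline
 \mbox{Theorem 2 (general)} & 2\sum_{i}\sum_{j\neq i}b_{ij} & 4\max_K\sum_{i\in K}\sum_{j\notin K}b_{ij}\\
 \mbox{Corollary 3 (IID)} & 2n(n-1)b & 2nb\\
 \mbox{Theorem 3 (GEV)} & 2(\mu M+1)-1/\mu & 2(\mu M+1)-1/\mu\\
 \mbox{Corollary 4 (GNL)} & 2/\min_\ell\mu_\ell-1/\mu & 1/\min_\ell\mu_\ell
\end{array}
\]

{\bf Notation.} Let $n\geq2$. The components of $x\in\R^n$ are $x^{(1)},\ldots,x^{(n)}$. Inequalities between vectors and the exponential $\exp(x)$ are understood componentwise. We write $\la x,y\ra=\sum_i x^{(i)}y^{(i)}$ and $\|x\|_1=\sum_i|x^{(i)}|$. The vector of ones is $e$, the coordinate vectors are $e_i$, and $\Delta=\{p\geq0 \mid \la p,e\ra=1\}$. A \emph{group} is a nonempty proper subset $K$ of $\{1,\ldots,n\}$, and $e_K=\sum_{i\in K}e_i$ is its indicator vector.

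\section{The prox-function of a discrete choice model}
\label{sec:prox}

\subsection{Random utilities and surplus}

A decision-maker faces $n$ alternatives with utilities $u^{(i)}+\epsilon^{(i)}$ and takes the best one. The vector $u\in\R^n$ is deterministic, and the vector $\epsilon$ of shocks is random.

\begin{assumption}
\label{ass:mean}
Every shock $\epsilon^{(i)}$ has a finite mean.
\end{assumption}

In \cite{mns} it is also assumed that $\epsilon$ has a joint density and full support. As in \cite{bsf}, neither is needed. The surplus function is
\[
 E(u)=\E\max_{i}\left(u^{(i)}+\epsilon^{(i)}\right).
\]
Let $I(u)$ be the smallest index at which the maximum is attained. Its distribution $p(u)\in\Delta$ is the vector of choice probabilities. If the differences of the shocks have densities, then ties have probability zero, so that
\[
 p^{(i)}(u)=\P\left(u^{(i)}+\epsilon^{(i)}=\max_{j}\left(u^{(j)}+\epsilon^{(j)}\right)\right).
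\]

\subsection{The conjugate surplus}

The function to be studied is
\begin{equation}
\label{eq:conj}
 E^*(p)=\sup_{u\in\R^n}\left\{\la p,u\ra-E(u)\right\}.
\end{equation}
As a supremum of affine functions, it is convex and lower semicontinuous.

\subsubsection{Continuity}
\label{ssec:co}

\begin{theorem}[Domain and continuity]
\label{th:ct}
Put $B=-\min_i\E\,\epsilon^{(i)}$. Then $-E(0)\leq E^*\leq B$ on $\Delta$, and $E^*=\infty$ outside $\Delta$. The restriction of $E^*$ to $\Delta$ is continuous.
\end{theorem}

\begin{proof}
The definition of $E$ gives
\[
 \max_i u^{(i)}-B\leq E(u)\leq\max_i u^{(i)}+E(0).
\]
If $p\in\Delta$, then $\la p,u\ra\leq\max_i u^{(i)}$, whence $E^*(p)\leq B$. The lower bound is the case $u=0$ of (\ref{eq:conj}). If $p\notin\Delta$, then $\la p,v\ra>\max_i v^{(i)}$ for some $v\in\{e,-e,-e_1,\ldots,-e_n\}$. Taking $u=tv$ with $t\to\infty$ gives $E^*(p)=\infty$.

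It remains to check upper semicontinuity at $p\in\Delta$. Fix $0<\theta<1$. Every $q\in\Delta$ close enough to $p$ satisfies $q\geq(1-\theta)p$, and so $q=(1-\theta)p+\theta r$ with some $r\in\Delta$. By convexity, $E^*(q)\leq(1-\theta)E^*(p)+\theta B$. Let $q\to p$, and then $\theta\to0$.
\end{proof}

\subsubsection{Strong convexity}
\label{ssec:sc}

For $u\in\R^n$ and a group $K$, consider the function of one real variable
\[
 \varphi(s)=E(u+se_K).
\]

\begin{lemma}[Reduction to two groups]
\label{lem:red}
Let $C>0$. Suppose that
\begin{equation}
\label{eq:gap}
 \alpha\varphi((1-\alpha)t)+(1-\alpha)\varphi(-\alpha t)-\varphi(0)\leq C\,\alpha(1-\alpha)\frac{t^2}{2}
\end{equation}
for all $u$ and $K$, all $t>0$, and all $0<\alpha<1$. Then $E^*$ is $\frac{1}{4C}$-strongly convex on $\Delta$.
\end{lemma}

\begin{proof}
Given distinct $p,q\in\Delta$, put $K=\{i\mid p^{(i)}>q^{(i)}\}$. The components of $p-q$ sum to zero, so $K$ is a group and
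\[
 \delta:=\la p-q,e_K\ra=\tfrac12\|p-q\|_1 .
\]
Let $u$ be arbitrary. Test the supremum defining $E^*(p)$ at $u+(1-\alpha)te_K$, and the one defining $E^*(q)$ at $u-\alpha te_K$. By (\ref{eq:gap}),
\[
 \alpha E^*(p)+(1-\alpha)E^*(q)\geq\la\alpha p+(1-\alpha)q,u\ra-E(u)+\alpha(1-\alpha)\left(t\delta-\frac{Ct^2}{2}\right).
\]
For $t=\delta/C$ the last bracket equals $\|p-q\|_1^2/(8C)$. Now take the supremum over $u$.
\end{proof}

The factor multiplying $C$ in (\ref{eq:gap}) is the area of a triangle. This observation proves the general theorem.

\begin{theorem}[Strong convexity]
\label{th:sc}
Suppose that for $i\neq j$ the difference $\epsilon^{(j)}-\epsilon^{(i)}$ has a density with essential supremum $b_{ij}<\infty$. Then $E^*$ is $\beta$-strongly convex on $\Delta$, where
\[
 \frac1\beta=4\max_K\sum_{i\in K}\sum_{j\notin K}b_{ij}\leq2\sum_{i=1}^n\sum_{j\neq i}b_{ij}.
\]
\end{theorem}

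\begin{proof}
Fix $u,K,t,\alpha$ as in Lemma \ref{lem:red}, and write
\[
 X=u+\epsilon,\qquad Y=\max_{i\in K}X^{(i)},\qquad Z=\max_{j\notin K}X^{(j)}-Y .
\]
The largest component of $X+se_K$ is $Y+\max\{s,Z\}$. Hence the left-hand side of (\ref{eq:gap}) equals $\E\,T(Z)$, where
\[
 T(z)=\alpha\max\{(1-\alpha)t,z\}+(1-\alpha)\max\{-\alpha t,z\}-\max\{0,z\}.
\]
The function $T$ is a tent: it vanishes outside $(-\alpha t,(1-\alpha)t)$ and rises linearly from both ends to $T(0)=\alpha(1-\alpha)t$. Thus $T\geq0$ and $\int T=\alpha(1-\alpha)t^2/2$. Since $Z$ always equals one of the differences $X^{(j)}-X^{(i)}$ with $i\in K$ and $j\notin K$,
\begin{equation}
\label{eq:tent}
 \E\,T(Z)\leq\sum_{i\in K}\sum_{j\notin K}\E\,T\left(X^{(j)}-X^{(i)}\right)\leq\sum_{i\in K}\sum_{j\notin K}b_{ij}\cdot\alpha(1-\alpha)\frac{t^2}{2}.
\end{equation}
Lemma \ref{lem:red} applies. The inequality in the statement follows from $b_{ij}=b_{ji}$.
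\end{proof}

If a difference has a mode, then $b_{ij}$ is at most the value of its density there. So Theorem \ref{th:sc} contains \cite[Theorem 2]{mns}. The rest of this subsection concerns the parameters for special distributions.

\begin{corollary}[Independent shocks]
\label{cor:iid}
If the shocks are independent and have densities bounded by $b$, then $E^*$ is $\frac{1}{2nb}$-strongly convex on $\Delta$.
\end{corollary}

\begin{proof}
The variable $Z$ always equals one of the $|K|$ variables $\max_{j\notin K}X^{(j)}-X^{(i)}$, $i\in K$. It also equals one of the $n-|K|$ variables $X^{(j)}-Y$, $j\notin K$. By independence, all of them have densities bounded by $b$. Summing over the shorter list in (\ref{eq:tent}) gives (\ref{eq:gap}) with $C=nb/2$.
\end{proof}

When $E$ is known in closed form, (\ref{eq:gap}) can be checked by calculus. Indeed, if $\varphi''\leq C$, then $\varphi(s)\leq\varphi(0)+s\varphi'(0)+Cs^2/2$. Averaging this at $s=(1-\alpha)t$ and $s=-\alpha t$, with weights $\alpha$ and $1-\alpha$, gives (\ref{eq:gap}).

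In a GEV model \cite{mcfadden} the shocks have the distribution function
\[
 \P(\epsilon\leq y)=\exp\left(-G(\exp(-y))\right).
\]
We need only the following properties of the generating function $G$ on the open positive orthant. It is positive, twice differentiable, and homogeneous of degree $1/\mu>0$, and it satisfies $\partial_i\partial_jG\leq0$ for $i\neq j$. By homogeneity, the maximal utility has the Gumbel distribution function $z\mapsto\exp\left(-e^{-z/\mu}G(\exp(u))\right)$. Its mean is given by McFadden's formula $E(u)=\mu\ln G(\exp(u))+\mu\gamma$, with Euler's constant $\gamma$. Therefore
\begin{equation}
\label{eq:h}
 \varphi=\mu\ln h+\mu\gamma,\qquad h(s)=G(\exp(u+se_K)).
\end{equation}

\begin{theorem}[Strong convexity for GEV]
\label{th:gev}
Suppose that there is $M\in\R$ with
\[
 \sum_{i=1}^n\left(x^{(i)}\right)^2\partial_i^2G(x)\leq M\,G(x)\quad\mbox{for all }x>0 .
\]
Then $E^*$ is $\beta$-strongly convex on $\Delta$, where $1/\beta=2(\mu M+1)-1/\mu$.
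\end{theorem}

\begin{proof}
At the point $x=\exp(u+se_K)$ put
\[
 a_{ij}=x^{(i)}x^{(j)}\partial_i\partial_jG(x),\qquad S=-\sum_{i\in K}\sum_{j\notin K}a_{ij}.
\]
Euler's identity for $G$ and for $\partial_iG$ reads
\[
 \sum_{i}x^{(i)}\partial_iG=\frac{h}{\mu},\qquad \sum_{j}a_{ij}=\left(\frac1\mu-1\right)x^{(i)}\partial_iG .
\]
Differentiating $h'=\sum_{i\in K}x^{(i)}\partial_iG$, we thus find
\[
 h''=h'+\sum_{i,j\in K}a_{ij}=\frac{h'}{\mu}+S .
\]
Since $a_{ij}=a_{ji}\leq0$ for $i\neq j$, the same identities give
\[
 0\leq2S\leq\sum_i a_{ii}-\sum_{i,j}a_{ij}\leq\left(M-\frac1\mu\left(\frac1\mu-1\right)\right)h .
\]
With $\varphi'=\mu h'/h$ it follows that
\[
 \varphi''=\frac{\varphi'(1-\varphi')}{\mu}+\frac{\mu S}{h}\leq\frac{1}{4\mu}+\frac12\left(\mu M+1-\frac1\mu\right)=:C .
\]
Here $C>0$ because $S\geq0$, and $4C=2(\mu M+1)-1/\mu$. Apply Lemma \ref{lem:red}.
\end{proof}

The GNL models of Wen and Koppelman \cite{wk} are the GEV models with
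\[
 G(x)=\sum_{\ell\in L}\left(\sum_{i=1}^n\left(\sigma_{i\ell}\,x^{(i)}\right)^{1/\mu_\ell}\right)^{\mu_\ell/\mu},\qquad 0<\mu_\ell\leq\mu .
\]
The set $L$ is finite, and the shares $\sigma_{i\ell}\geq0$ satisfy $\sum_\ell\sigma_{i\ell}=1$. Each nest $N_\ell=\{i\mid\sigma_{i\ell}>0\}$ is taken to be nonempty.

\begin{corollary}[Strong convexity for GNL]
\label{cor:gnl}
In every GNL model, $E^*$ is $\beta$-strongly convex on $\Delta$ with $\beta=\min_{\ell}\mu_\ell$.
\end{corollary}

\begin{proof}
In (\ref{eq:h}) we have $h=\sum_\ell h_\ell$, where $h_\ell(s)=\left(y_\ell e^{s/\mu_\ell}+z_\ell\right)^{\mu_\ell/\mu}$ with constants $y_\ell,z_\ell\geq0$, not both zero. Put
\[
 w_\ell=\frac{h_\ell}{h},\qquad r_\ell=\frac{y_\ell e^{s/\mu_\ell}}{y_\ell e^{s/\mu_\ell}+z_\ell}\in[0,1],\qquad r=\sum_\ell w_\ell r_\ell .
\]
From $h_\ell'=r_\ell h_\ell/\mu$ we get $\varphi'=r$ and $w_\ell'=w_\ell(r_\ell-r)/\mu$. Also $r_\ell'=r_\ell(1-r_\ell)/\mu_\ell$. Since $\sum_\ell w_\ell=1$ and $\beta\leq\mu_\ell\leq\mu$,
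\[
 \varphi''=\sum_\ell w_\ell\left(\frac{r_\ell(1-r_\ell)}{\mu_\ell}+\frac{(r_\ell-r)^2}{\mu}\right)
 \leq\frac1\beta\sum_\ell w_\ell\left(r_\ell-2rr_\ell+r^2\right)=\frac{r(1-r)}{\beta}\leq\frac{1}{4\beta}.
\]
Apply Lemma \ref{lem:red}.
\end{proof}

This is strictly better than \cite[Corollary 4]{mns} unless all $\mu_\ell$ equal $\mu$.

\begin{example}[Nested logit]
For disjoint nests and $\mu=1$, the parameter $\min_\ell\mu_\ell$ is known; see \cite[Example 2]{mns} and \cite[Lemma 2.5]{pricing}. There it is derived from the formula of \cite{fmps},
\[
 E^*(p)=\sum_{\ell}\mu_\ell\sum_{i\in N_\ell}p^{(i)}\ln p^{(i)}+\sum_{\ell}(1-\mu_\ell)P_\ell\ln P_\ell-\gamma,\qquad P_\ell=\sum_{i\in N_\ell}p^{(i)}.
\]
Corollary \ref{cor:gnl} needs no such formula and allows the nests to overlap. The formula does show that the corollary cannot be improved in general. If $i\neq j$ lie in $N_\ell$, then $s\mapsto E^*(se_i+(1-s)e_j)$ has second derivative $4\mu_\ell$ at $s=1/2$. As $\|e_i-e_j\|_1^2=4$, no convexity parameter exceeds $\mu_\ell$.
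\end{example}

\begin{remark}[Origin of the ingredients]
\label{rem:lit}
Testing a conjugate at two shifted points is the classical way to relate uniform smoothness and uniform convexity \cite{zal,ap}. Testing with a multiple of the indicator of $\{i\mid p^{(i)}>q^{(i)}\}$ comes from the proof of Pinsker's inequality by Hoeffding's lemma \cite[Chapter 4]{blm}. Lemma \ref{lem:red} combines these two devices. Subsets $K$ and the factor $4$ occur in \cite[Lemma 4]{mns} as a formula for a matrix norm, and our proof of Theorem \ref{th:gev} is a scalar form of the splitting of the Hessian used in that paper. Pairwise density bounds are used without second derivatives in \cite{bsf}, which is the closest predecessor of (\ref{eq:tent}). What we add is to apply them directly to the convexity gap along $e_K$, where this gap is a tent.

The arguments for the other two properties are standard. The last step in Theorem \ref{th:ct} proves the simplex case of the Gale--Klee--Rockafellar theorem \cite{gkr}. Theorem \ref{th:sim} below rests on the subgradient inequality behind the Williams--Daly--Zachary theorem. The representation of choice probabilities that it gives is due to Hofbauer and Sandholm \cite{hs} in the case of smooth models.
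\end{remark}

\subsubsection{Simplicity}
\label{ssec:sim}

As in \cite[Section 2.2.3]{mns}, let $E^*$ now be strongly convex, for instance by one of the results above.

\begin{theorem}[Simplicity]
\label{th:sim}
For every $u\in\R^n$,
\[
 \max_{p\in\Delta}\left\{\la p,u\ra-E^*(p)\right\}=E(u),
\]
and the only maximizer is the vector $p(u)$ of choice probabilities.
\end{theorem}

\begin{proof}
By (\ref{eq:conj}), the expression in braces never exceeds $E(u)$. With $I=I(u)$, every $v\in\R^n$ satisfies
\[
 \max_i\left(v^{(i)}+\epsilon^{(i)}\right)\geq v^{(I)}+\epsilon^{(I)}=\max_i\left(u^{(i)}+\epsilon^{(i)}\right)+v^{(I)}-u^{(I)} .
\]
Taking expectations gives $\la p(u),v\ra-E(v)\leq\la p(u),u\ra-E(u)$. Hence $E^*(p(u))=\la p(u),u\ra-E(u)$, and $p(u)$ attains the value $E(u)$. By strong convexity, the midpoint of two distinct maximizers would give a larger value.
\end{proof}

\begin{corollary}[Prox-center and range]
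\label{cor:d}
The function $d=E^*+E(0)$ is a prox-function on $\Delta$ that vanishes only at $p(0)$. On $\Delta$ it satisfies
\[
 0\leq d\leq D:=\E\max_i\epsilon^{(i)}-\min_i\E\,\epsilon^{(i)} .
\]
\end{corollary}

\begin{proof}
Adding a constant preserves the three properties established for $E^*$. The bounds are those of Theorem \ref{th:ct}, and Theorem \ref{th:sim} with $u=0$ locates the zero.
\end{proof}

\section{Consequence for the economic application}
\label{sec:ea}

In \cite[Section 3]{mns}, dual averaging with the prox-function $d$ is read as a consumption cycle for Lancaster's consumer. By \cite[Theorem 5]{mns}, the duality gap at step $k$ is at most
\[
 \left(D+\frac{R^2}{\beta}\right)\frac{1}{\sqrt{k+1}},
\]
where $R$ bounds the maximum norm of the subgradients and does not depend on the shocks. We do not reprove this application. It uses the choice model only through the facts in Theorem \ref{th:sim} and Corollary \ref{cor:d}, so any parameter from Section \ref{ssec:sc} may be inserted. The term $R^2/\beta$ becomes $R^2/\min_\ell\mu_\ell$ for GNL models. For independent shocks it becomes $2nbR^2$, which is linear rather than quadratic in $n$.

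\end{document}
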